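\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Global Convergence Analysis of Temporal-Difference Learning\\ with Linear Networks on Non-reversible Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we carry the one-neuron analysis of Chen, Lin and Zhang \cite{chen} from gradient flow over to on-policy temporal-difference (TD) learning, with all layers of a linear network trained together. These dynamics are not a gradient flow on a general Markov chain, and their convergence without reversibility has been open. For two-layer networks of any width, and for deeper networks with balanced upper layers, we show that the answer depends on the product of two numbers. One is the anisotropy $\delta$ of the conserved imbalance between the first two layers. The other is the condition number $\kappa$ of the TD matrix. If $\delta\kappa$ is below a constant, the value estimate converges for every reward and every starting point. In particular, a randomly initialized two-layer network with $d$ features and width of order $\kappa^2d$ reaches the TD solution at any initialization scale. The threshold is sharp up to a factor that depends only on the depth: for every $\delta\in(0,1]$, periodic trajectories appear with $\kappa=O(1/\delta)$. Moreover, for every depth and all widths at least two, there is a tabular problem on which an open set of initializations oscillates forever, both under the mean flow and, with high probability, under sampled TD(0).
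\end{abstract}

\section{Introduction}
Temporal-difference learning is the standard method for estimating the value function of a policy. With fixed features and on-policy data it converges, while an artificial nonlinear parametrization can make it diverge \cite{tvr}. In deep reinforcement learning the features are trained together with the output layer. The simplest model of this practice is a linear network. Its two-layer version with one-hot inputs, called \emph{end-to-end linear TD}, is a common model of representation learning \cite{lyle,tang}. A linear network represents the same functions as a linear model, so the only new effect is that the features move. It has not been known whether this effect alone can destroy convergence.

\textbf{Local analysis of TD learning with networks.}
Cai et al.\ \cite{cai} proved convergence of a modified TD algorithm for wide two-layer networks that stay close to their linearization. Agazzi and Lu \cite{agazzi} proved exponential convergence of the unmodified flow under lazy scaling. They also showed that fixed points are optimal under mean-field scaling. The mean-field bounds of Zhang et al.\ \cite{zhang} need a large output scale. These convergence results allow any chain, but they keep the parameters near their initial values.

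\textbf{Non-local analysis of TD learning with networks.}
Ollivier \cite{ollivier} observed that TD is a gradient flow when the chain is reversible. Under the same assumption, Tang and Munos \cite{tang} proved that end-to-end linear TD decreases a weighted value error. They examined non-reversible chains only by simulation. Brandfonbrener and Bruna \cite{bb} proved convergence when the condition number of the tangent kernel is below a reversibility coefficient of the chain. For strongly non-reversible chains this requires a kernel that is almost a multiple of the identity. For homogeneous models on arbitrary chains they bounded the lower limit of the norm of the estimate, and left the existence of a limit open. Recently, Settai et al.\ \cite{settai} gave a last-iterate guarantee for mean-field TD dynamics.

Here we ask \textbf{when TD learning with a finite linear network converges}, with \textbf{neither reversibility nor lazy scaling}. We know of no earlier global convergence theorem for such networks that covers all chains, and of no counterexample.

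\subsection{Our Contributions}
Our starting point is an idea of Chen, Lin and Zhang \cite{chen} for gradient flow on networks with a one-neuron layer. There the scale and the depth affect the direction of the neuron only through a scalar factor, which acts as a clock. The limit is then identified by monotone quantities other than the loss, together with a check that the clock does not stop. This suits TD learning, which has no loss. We write a network as one \emph{virtual neuron} plus a remainder of relative size $\delta$, and study both parts in the clock of that neuron. Let $N$ be the depth and $\kappa$ the condition number of the TD matrix.
\begin{itemize}
\item \textbf{Convergent result.} If $8N^2\delta\kappa\le1$, the value estimate converges along every trajectory, and we describe its limit and rate (Theorem \ref{thm:conv}). The case $\delta=0$ includes balanced networks and puts no condition on the chain. For two-layer Gaussian initialization, width $O(\kappa^2d)$ suffices at every scale (Corollary \ref{cor:wide}).
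\item \textbf{Sharp threshold.} For each imbalance with $0<\delta\le1$, there is a problem with $\kappa\le C(N)/\delta$ that has a periodic trajectory with this imbalance (Theorem \ref{thm:cycle}). For two layers, an imbalance guarantees convergence on all problems if and only if $\delta=0$ (Corollary \ref{cor:threshold}).
\item \textbf{Robust failure.} There is an open set of initializations that never converge, even with one-hot inputs and even for sampled TD(0) with Robbins--Monro steps (Theorem \ref{thm:open}). Thus end-to-end linear TD does not converge in general. With one hidden neuron and a zero output weight, the failure probability can be arbitrarily close to one (Example 2).
\end{itemize}
For $N=2$ the initialization is unrestricted. For $N\ge3$ the first two results use a condition on the upper layers (Assumption \ref{ass}).

\subsection{Additional Related Work}
\textbf{Time changes and mirror flows.}
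The conservation laws that we use come from \cite{arora,du}, and the non-local study of one-neuron layers goes back to \cite{eftekhari}. Azulay et al.\ \cite{azulay} showed that gradient flow is a time-warped mirror flow for a balanced two-layer network, and for one neuron whose output weight dominates; see also \cite{vega}. Kunin et al.\ \cite{kunin} treated imbalance matrices that are multiples of the identity. When $\delta=0$, our Lyapunov function is the Bregman divergence of such a mirror flow. Related functions were used for hidden convex-concave games in \cite{flokas}. For $\delta>0$ we let the center of the divergence move.

\textbf{Perturbation and stability theory.}
We find periodic orbits by the classical subharmonic Melnikov and averaging methods \cite{gh}. Their robustness follows the ideas of semidefinite Lyapunov functions \cite{iggidr} and of stochastic approximation near attractors \cite{benaim,bmp}. We prove the versions that we need.

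\subsection{Organization}
Section \ref{sec:pre} sets up the flow and its invariants. Section \ref{sec:conv} proves convergence below the threshold. Section \ref{sec:cycle} constructs periodic trajectories above it and gives examples. Section \ref{sec:con} concludes. Auxiliary results and the remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
A \emph{problem} consists of an irreducible aperiodic transition matrix $P$ on $n$ states, a reward $R\in\R^n$, a discount $\gamma\in(0,1)$, and a feature matrix $\Phi\in\R^{n\times d}$ of rank $d$. Let $D$ be the diagonal matrix of the stationary distribution. We estimate $V^*=(I-\gamma P)^{-1}R$ by
\[ V_\theta=\Phi w,\qquad w^\top=W_N\cdots W_1,\qquad \theta=(W_1,\dots,W_N),\quad N\ge2, \]
where $W_j\in\R^{d_j\times d_{j-1}}$, $d_0=d$ and $d_N=1$. Along a path $(s_k)$ of the chain, TD(0) is
\begin{equation}\label{eq:td}
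\theta_{k+1}=\theta_k+\eta_k\big(R(s_k)+\gamma V_{\theta_k}(s_{k+1})-V_{\theta_k}(s_k)\big)\nabla_\theta V_{\theta_k}(s_k).
\end{equation}
Put $A=\Phi^\top D(I-\gamma P)\Phi$ and $b=\Phi^\top DR$. The mean flow of Eq.~\eqref{eq:td} is
\begin{equation}\label{eq:flow}
\dot W_j=(W_N\cdots W_{j+1})^\top g^\top(W_{j-1}\cdots W_1)^\top,\qquad g:=b-Aw.
\end{equation}
The symmetric part of $A$ is positive definite \cite{tvr}. Let $\sigma>0$ be its least eigenvalue, and set
\[ \kappa=\norm{A}/\sigma\ge1,\qquad w_*=A^{-1}b,\qquad e=w-w_*. \]
Thus $g=-Ae$, and $w_*$ is the solution of linear TD. End-to-end linear TD is the case $N=2$, $\Phi=I$. Different learning rates for its two layers can be removed by rescaling the layers and time.

\paragraph{Notation.}
The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, and $\norm{\cdot}_F$ the Frobenius norm. Let $J=\diag(-1,1,\dots,1)$, of size $d+1$. A \emph{frame} is a $J$-orthogonal basis $f_0,\dots,f_d$ of $\R^{d+1}$ with $f_0^\top Jf_0=-1$ and $f_j^\top Jf_j=1$ for $j\ge1$. Every frame satisfies
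\begin{equation}\label{eq:complete}
-f_0f_0^\top+f_1f_1^\top+\dots+f_df_d^\top=J.
\end{equation}
The \emph{imbalance} of $\theta$ is the list of matrices $\Delta_j=W_jW_j^\top-W_{j+1}^\top W_{j+1}$, $1\le j<N$.

\begin{assume}\label{ass}
The upper layers satisfy $\Delta_j\preceq0$ for $2\le j<N$.
\end{assume}
This is no restriction when $N=2$. It holds when the layers $W_2,\dots,W_N$ are balanced. It forces $W_2$ to have rank at most one, so $\Delta_1$ has at most one negative eigenvalue and at most $d$ positive ones. We write them as
\[ -\lambda\le0\le\mu_d\le\dots\le\mu_1, \]
using zeros for those that are absent. We also put
\[ \alpha=\norm{W_2}_F^2,\qquad \nu_j=\norm{W_j}_F^2-\alpha\ge0\quad(j\ge3),\qquad p(\alpha)=\prod_{j=3}^N\sqrt{\alpha+\nu_j}, \]
with $p\equiv1$ when $N=2$. The numbers $\lambda,\mu_j,\nu_j$ are determined by the imbalance.

\begin{defn}
The \emph{anisotropy} of $\theta$ is $\delta=(\mu_1-\mu_d)/(\lambda+\mu_d)\in[0,\infty]$, with $0/0=0$.
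\end{defn}

The following properties are used throughout. We abbreviate $p(\alpha)$ to $p$.

\begin{prop}\label{prop:base}
The imbalance is constant along Eq.~\eqref{eq:flow}. Under Assumption \ref{ass} we also have:
\begin{itemize}
\item[1)] There are constant unit vectors $u_2,\dots,u_N$, with $u_N=1$, and a vector $a(t)\in\R^{d_1}$ such that $W_2=u_2a^\top$ and $W_j=\sqrt{\alpha+\nu_j}\,u_ju_{j-1}^\top$ for $j\ge3$. Hence $w=pz$, where $z=W_1^\top a$.
\item[2)] Every row of $Q=[a,W_1]$, written as a column $q$, solves
\begin{equation}\label{eq:row}
\dot q=p\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}q.
\end{equation}
This linear equation preserves $J$-inner products. With $M=W_1^\top W_1$, and whenever $p>0$,
\begin{equation}\label{eq:K}
\dot\alpha=2w^\top g,\qquad \dot w=pKg,\qquad K:=p\,(\alpha I+M)+2p'(\alpha)zz^\top.
\end{equation}
\item[3)] If $\lambda+\mu_d>0$, there is a frame of solutions of Eq.~\eqref{eq:row} such that
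\begin{equation}\label{eq:normal}
G:=Q^\top Q=\begin{pmatrix}\alpha&z^\top\\ z&M\end{pmatrix}
=\mu_dJ+(\lambda+\mu_d)f_0f_0^\top+\sum_{j=1}^d(\mu_j-\mu_d)f_jf_j^\top.
\end{equation}
If $\Delta_1=0$, then $G=qq^\top$ for a solution $q$ of Eq.~\eqref{eq:row} with $q^\top Jq=0$.
\end{itemize}
\end{prop}

\section{Convergent Behavior below the Threshold}\label{sec:conv}
\subsection{The Virtual Neuron}
Suppose $\delta<\infty$, so that one of the two cases in part 3) of Proposition \ref{prop:base} applies. In the first case put $q=\sqrt{\lambda+\mu_d}\,f_0$. In both cases we call $q=(a_0,x)\in\R\times\R^d$ the \emph{virtual neuron}, and choose its sign so that $a_0\ge0$. Then
\begin{equation}\label{eq:virtual}
a_0=\sqrt{\norm{x}^2+\lambda+\mu_d},\qquad \dot x=pa_0\,g.
\end{equation}
Define a gain and a radial potential by
\[ \Lambda(x)=p\big(\norm{x}^2+\lambda\big)\sqrt{\norm{x}^2+\lambda+\mu_d},\qquad \nabla\Psi(x)=\Lambda(x)x,\qquad\Psi(0)=0. \]
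The gain is locally Lipschitz and increases with $\norm{x}$. Therefore
\begin{equation}\label{eq:mono}
\begin{aligned}
(\nabla\Psi(x)-\nabla\Psi(y))^\top(x-y)&=\tfrac12(\Lambda(x)+\Lambda(y))\norm{x-y}^2+\tfrac12(\Lambda(x)-\Lambda(y))(\norm{x}^2-\norm{y}^2)\\
&\ge\tfrac12(\Lambda(x)+\Lambda(y))\norm{x-y}^2.
\end{aligned}
\end{equation}
So $\Psi$ is strictly convex and superlinear, and its convex conjugate $\Psi^*$ is $C^1$.

If $\delta=0$, then $w=\nabla\Psi(x)$, and the network behaves exactly like its virtual neuron. The next lemma bounds the error for $\delta>0$. The bounds are relative, so they hold however far the parameters travel.

\begin{lemma}\label{lem:virtual}
Let Assumption \ref{ass} hold and $N\delta\le1/4$. Then
\begin{equation}\label{eq:close}
0\le\alpha-\norm{x}^2-\lambda\le\delta\norm{x}^2,\qquad \norm{z-a_0x}\le\delta a_0\norm{x}.
\end{equation}
If $\Lambda(x)>0$, the matrix $K_0=a_0\nabla^2\Psi(x)$ satisfies
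\begin{equation}\label{eq:Kclose}
\norm{K_0}\le Na_0\Lambda(x),\qquad \norm{K-K_0}\le2N^2\delta\,a_0\Lambda(x).
\end{equation}
\end{lemma}

\subsection{Convergence from Every Starting Point}
Let $\Gamma$ be the backward orbit of the origin, including the origin, under the autonomous equation
\begin{equation}\label{eq:auto}
\frac{dx}{d\tau}=b-A\nabla\Psi(x).
\end{equation}
This is a single curve in $\R^d$.

\begin{thm}\label{thm:conv}
Let Assumption \ref{ass} hold and $8N^2\delta\kappa\le1$. Then $\theta(t)$ is bounded and $w(t)$ converges.

(I) If $\Lambda(0)>0$, then $\norm{w(t)-w_*}\le C\exp(-\sigma\Lambda(0)^2t/8)$, where $C$ does not depend on $t$.

(II) If $\Lambda(0)=0$, the limit is $w_*$ or $0$, and convergence to a nonzero limit is exponential. If moreover $\delta=0$ and $b\ne0$, the limit is $0$ exactly when $x(0)\in\Gamma$.
\end{thm}

For $N=2$ we have $\Lambda(0)^2=\lambda+\mu_d$, so case (II) occurs only for exactly balanced networks.

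\begin{proof}
If $\Lambda(x)=0$, then $x=0$, and either $G=0$ or $\alpha=\nu_j=0$ for some $j\ge3$. In both cases two layers vanish, so $\theta$ is an equilibrium with $w=0$. The claims hold for such a starting point. For all others, $\Lambda(x(t))>0$ at all times. We proceed in five steps.
\begin{itemize}
\item \textbf{Step 1: boundedness.} By Eq.~\eqref{eq:close}, $\norm{w}\ge(1-\delta)\Lambda(x)\norm{x}$, and $\norm{x}$ is large when $\alpha$ is large. Hence $\dot\alpha\le2\norm{w}(\norm{b}-\sigma\norm{w})<0$ for large $\alpha$. So $\alpha$ is bounded. Each $\norm{W_j}_F^2-\alpha$ is conserved, so $\theta$ is bounded and exists for all $t\ge0$.

\item \textbf{Step 2: a divergence with a moving center.} Put
\[ v=\nabla\Psi(x)-e,\qquad y=\nabla\Psi^*(v),\qquad E=\Psi(x)+\Psi^*(v)-x^\top v\ge0. \]
Then $\nabla\Psi(x)-\nabla\Psi(y)=e$. By Eq.~\eqref{eq:mono} and convexity,
\begin{equation}\label{eq:PL}
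\norm{x-y}\le\frac{2\norm{e}}{\Lambda(x)},\qquad E\le e^\top(x-y)\le\frac{2\norm{e}^2}{\Lambda(x)}.
\end{equation}
Eqs.~\eqref{eq:K} and \eqref{eq:virtual} give $\dot v=p(K_0-K)g$. Using $g=-Ae$ and Eq.~\eqref{eq:Kclose}, we get
\begin{equation}\label{eq:decay}
\dot E=e^\top\dot x+(y-x)^\top\dot v\le-pa_0\big(\sigma-4N^2\delta\norm{A}\big)\norm{e}^2\le-\frac\sigma2\,pa_0\norm{e}^2.
\end{equation}

\item \textbf{Step 3: the rate.} Since $pa_0\ge\Lambda(x)$, Eqs.~\eqref{eq:PL} and \eqref{eq:decay} give $\dot E\le-\sigma\Lambda(x)^2E/4$. The function $\xi\mapsto\Psi(\xi)-\xi^\top v$ has gradient $e$ at $x$, where it exceeds its minimum by $E$. Let $L\ge1$ be a Lipschitz constant of $\nabla\Psi$ on the ball of radius $\sup_t(\norm{x}+\norm{e})$. Evaluating that function at $x-e/L$ gives $\norm{e}^2\le2LE$. Hence
\begin{equation}\label{eq:rate}
\norm{e(t)}^2\le2LE(0)\exp\Big(-\frac\sigma4\int_0^t\Lambda(x(t'))^2\,dt'\Big),
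\end{equation}
which proves (I).

\item \textbf{Step 4: the clock.} Let $\tau(t)=\int_0^tpa_0\,dt'$, so that $dx/d\tau=g$. Suppose $\tau(\infty)=\infty$. Then $\int\norm{e}^2d\tau<\infty$ by Eq.~\eqref{eq:decay}, and $de/d\tau=Kg/a_0$ is bounded by Eq.~\eqref{eq:Kclose}. So $e\to0$. If $w_*\ne0$, then $\norm{x}$ is eventually bounded away from zero by Eq.~\eqref{eq:close}, and Eq.~\eqref{eq:rate} gives an exponential rate.

Suppose instead $\tau(\infty)<\infty$. Then $x$ converges, and $\int\Lambda(x)dt<\infty$ forces its limit to be $0$. By Eq.~\eqref{eq:close}, $w\to0$.

\item \textbf{Step 5: the exceptional curve.} If $\delta=0$, then $x$ solves Eq.~\eqref{eq:auto} in the clock $\tau$. If $\tau(\infty)<\infty$, this solution reaches the origin at time $\tau(\infty)$, so $x(0)\in\Gamma$. Conversely, let $x(0)\in\Gamma$ and $\Lambda(0)=0$. Since $x(t)\ne0$ for all $t$, the clock never reaches the time at which the solution hits the origin. So $\tau(\infty)<\infty$. With Step 4 this proves (II).\qedhere
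\end{itemize}
\end{proof}

\subsection{Random Initialization}
\begin{cor}\label{cor:wide}
There is an absolute constant $C$ with the following property. Let $N=2$ and $\zeta\in(0,1)$. Let $W_1(0)$ have i.i.d.\ centered Gaussian entries of any positive variance, and let $W_2(0)$ be independent of $W_1(0)$. If
\[ d_1\ge C\kappa^2\big(d+\log(2/\zeta)\big), \]
then with probability at least $1-\zeta$, $w(t)\to w_*$ exponentially, simultaneously for all rewards.
\end{cor}
\begin{proof}
We have $\Delta_1=W_1W_1^\top-aa^\top$, so $\mu_1\le\norm{W_1}^2$. Let $O\in\R^{d_1\times(d_1-1)}$ have orthonormal columns orthogonal to $a$, chosen as a function of $a$. By interlacing, $\mu_d$ is at least the square of the $d$-th singular value of the Gaussian matrix $O^\top W_1$. Apply Lemma \ref{lem:gauss} with $u^2=2\log(2/\zeta)$. With probability at least $1-\zeta$,
\[ \delta\le\frac{\mu_1}{\mu_d}-1\le\left(\frac{\sqrt{d_1}+\sqrt d+u}{\sqrt{d_1-1}-\sqrt d-u}\right)^2-1\le\frac1{32\kappa} \]
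when $C$ is large. Since $\mu_d>0$, part (I) of Theorem \ref{thm:conv} applies.
\end{proof}

\begin{remark}
The required width does not depend on the initialization scale or on the reward. For small initialization and $b\ne0$, the weights must grow by an arbitrarily large factor, so the training is not lazy.
\end{remark}

\section{Periodic Trajectories above the Threshold}\label{sec:cycle}
\subsection{Two Test Problems}\label{sec:test}
We identify $\R^2$ with $\CC$ and write $x\cdot y=\re(x\bar y)$. Fix $d\ge2$ and $\epsilon\in(0,1/2]$. Take any $n>2d$ with $\tan(\pi/n)<\epsilon$, and put $\vartheta=2\pi/n$. The chain lives on $\mathbb Z/n\mathbb Z$ and moves from $s$ to $s$ or $s+1$ with equal probability. Thus $D=I/n$. Set
\[ \gamma=\frac2{1+\cos\vartheta+\epsilon\sin\vartheta}\in(0,1),\qquad \omega=\frac{\gamma\sin\vartheta}{2n}. \]
The first two columns of $\Phi$ are $\sqrt{2/n}\cos(\vartheta s)$ and $-\sqrt{2/n}\sin(\vartheta s)$. Their span and its orthogonal complement are invariant under $P$. On the span, $P$ acts as multiplication by $(1+e^{i\vartheta})/2$. We take $R$ in this span and the other columns of $\Phi$ in the complement. Splitting $w=(w_\parallel,w_\perp)$ with $w_\parallel\in\CC$, we obtain
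\begin{equation}\label{eq:test}
g_\parallel=b_\parallel+\omega(i-\epsilon)w_\parallel,\qquad g_\perp=-A_\perp w_\perp.
\end{equation}
The reward can produce any $b_\parallel\in\CC$, and the true value function is representable: $V^*=\Phi w_*$. We choose the other columns in one of two ways.
\begin{itemize}
\item \textbf{The tabular problem.} Complete $\Phi$ to an orthogonal $n\times n$ matrix. After an orthogonal change of the input coordinates, these are one-hot features. The change affects neither the dynamics nor the imbalance.
\item \textbf{The $d$-feature problem.} Take $\sqrt{n\omega}$ times $d-2$ orthonormal vectors in the span of the Fourier modes $j$ with $\cos(j\vartheta)\le0$. On that span, $I-\gamma P$ has norm at most $1$ and symmetric part at least $1/2$. Hence $\kappa=\sqrt{1+\epsilon^2}/\epsilon\le2/\epsilon$.
\end{itemize}
The sizes of the matrices $\Delta_j$ do not depend on the input dimension, so a given imbalance can be prescribed in either problem.

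\subsection{Sharpness of the Threshold}
The construction rests on two small systems, analyzed in Appendix \ref{app:proofs}. Primes on dynamic variables denote derivatives in a rescaled time $\tau$.

The first system is a virtual neuron with one remainder term. Its state is a $J$-orthogonal pair $f_j=(a_j,x_j)\in\R\times\CC$, $j=0,1$, with $f_0^\top Jf_0=-1$ and $f_1^\top Jf_1=1$. Each vector is taken up to sign. The equations are
\begin{equation}\label{eq:two}
\begin{gathered}
a_j'=x_j\cdot g,\qquad x_j'=a_jg,\qquad g=\beta+(i-\epsilon)w,\\
\alpha=a_0^2+\delta a_1^2,\qquad w=\hat p(\alpha)(a_0x_0+\delta a_1x_1),\qquad \hat p(\alpha)=\prod_{j=3}^N\sqrt{1-t_j+t_j(\alpha-1)}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:two}
For each $N\ge2$ and $\bar\delta<\infty$ there is $c>0$ with the following property. For all $\delta\in(0,\bar\delta]$, $t_j\in[0,1]$ and $\epsilon\in(0,c\delta]$, there is $\beta>0$ for which Eq.~\eqref{eq:two} has an asymptotically stable periodic orbit. Along it $\alpha>1$, $|w|>2\beta$, and $w$ winds around the origin. Moreover, $|w|=\Theta(1)$ and $\beta=\Theta(\epsilon/\delta)$, with constants depending only on $N$ and $\bar\delta$.
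\end{lemma}

The mechanism is a resonance. While $w$ makes one turn, $f_1$ rotates relative to $f_0$. At one particular amplitude, it returns to $-f_1$. The remainder then supplies the same amount of energy on each turn, which can cancel the damping $\epsilon$.

The second system covers $\delta=\infty$. It is a single neuron $(a,x)\in\R\times\CC$ whose input weight dominates:
\begin{equation}\label{eq:one}
a'=x\cdot g,\qquad x'=ag,\qquad g=(i-\epsilon)(w-1),\qquad w=p(a^2)\,ax.
\end{equation}

\begin{lemma}\label{lem:one}
Suppose $p(0)>0$, and let $\mathcal K\subset\CC\setminus\R$ be compact. For all sufficiently small $\epsilon>0$, every solution of Eq.~\eqref{eq:one} with $a(0)=0$ and $x(0)\in\mathcal K$ converges to a periodic orbit on which $w$ is not constant.
\end{lemma}

\begin{thm}\label{thm:cycle}
Let $d\ge2$, and let $\theta^0$ satisfy Assumption \ref{ass} with $\delta>0$. If $\delta=\infty$, assume $p(0)>0$, which is automatic for $N=2$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and a suitable reward, both test problems have a periodic trajectory with the imbalance of $\theta^0$ along which $w$ is not constant. If $\delta\le1$, one can take $\epsilon_0=c(N)\delta$.
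\end{thm}

\begin{proof}
We construct the trajectory in three steps.
\begin{itemize}
\item \textbf{Step 1: prescribing the imbalance.} Keep the vectors $u_j$ and the numbers $\nu_j$ of $\theta^0$. By Proposition \ref{prop:base}, it remains to choose $Q$ with $QJQ^\top=\Delta_1$. After an orthogonal change of basis in the first hidden layer, $\Delta_1$ is diagonal. So we need $J$-orthogonal rows whose $J$-squares are the eigenvalues of $\Delta_1$. We use zero rows for zero eigenvalues. The rows for the positive numbers among $\mu_2,\dots,\mu_{d-1}$ are placed along distinct coordinate axes of the $\perp$ block. The other rows are placed in $\R\times\CC$. By Eqs.~\eqref{eq:row} and \eqref{eq:test} this structure is preserved, $w_\perp=0$, and the rows in the $\perp$ block do not move.

\item \textbf{Step 2: finite $\delta$.} Take the other rows to be $\sqrt\lambda f_0$, $\sqrt{\mu_1}f_1$ and $\sqrt{\mu_d}f_2$ for a frame of $\R\times\CC$, omitting those that vanish. Put $L=\lambda+\mu_d$. By Eq.~\eqref{eq:complete}, the corresponding $3\times3$ block of $G$ is
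\[ \mu_dJ+L(f_0f_0^\top+\delta f_1f_1^\top). \]
Set $t_j=L/(L+\lambda+\nu_j)$ and $B=L\prod_{j\ge3}\sqrt{L+\lambda+\nu_j}$. Write $\hat\alpha,\hat w$ for the quantities $\alpha,w$ in Eq.~\eqref{eq:two}. The network then has $\alpha=L(\hat\alpha-1)+\lambda$ and $w_\parallel=B\hat w$. With $b_\parallel=\omega B\beta$ and $d\tau=\omega Bp\,dt$, the pair $(f_0,f_1)$ solves Eq.~\eqref{eq:two}.

Start it on the orbit of Lemma \ref{lem:two}, with $\bar\delta=\max\{1,\delta\}$. There $\hat\alpha>1$, so $p>0$. After one period the frame returns up to signs, so $\theta$ returns after two.

\item \textbf{Step 3: infinite $\delta$.} Now $\lambda=\mu_d=0$, and there is one row $(a,x)\in\R\times\CC$, with $|x|^2-a^2=\mu_1$. With $b_\parallel=\omega(\epsilon-i)$ and $d\tau=\omega p\,dt$, it solves Eq.~\eqref{eq:one}. Lemma \ref{lem:one} with $\mathcal K=\{i\sqrt{\mu_1}\}$ gives the periodic orbit.\qedhere
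\end{itemize}
\end{proof}

Consider all problems with $d$ features on which $w(t)$ fails to converge for some trajectory with the imbalance of $\theta^0$. Let $\kappa^*(\theta^0)$ be the infimum of their condition numbers, with $\inf\emptyset=\infty$. Theorems \ref{thm:conv} and \ref{thm:cycle} together give the following.

\begin{cor}\label{cor:threshold}
Let $d\ge2$, and let $\theta^0$ satisfy Assumption \ref{ass}. If $0<\delta\le1$, then
\[ \frac1{8N^2\delta}\le\kappa^*(\theta^0)\le\frac{C(N)}\delta, \]
where $C(N)$ does not depend on $d$ or the widths. For $N=2$ and arbitrary $\theta^0$, we have $\kappa^*(\theta^0)=\infty$ if and only if $\delta=0$.
\end{cor}

\subsection{An Open Set of Non-convergent Initializations}
A periodic trajectory could be unstable, and then it would not be observed. We obtain a stable one by building it from the two largest eigenvalues of $\Delta_1$.

\begin{thm}\label{thm:open}
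Let $d\ge2$, and let $\theta^0$ satisfy Assumption \ref{ass}, $\mu_1>\mu_2$ and $\lambda+\mu_2>0$. For all sufficiently small $\epsilon$ and either test problem, there are a reward, a constant $C$ and an open subset $\mathcal U$ of the full parameter space such that:

(I) $\mathcal U$ contains a point with the imbalance of $\theta^0$.

(II) For every $\theta(0)\in\mathcal U$, $w(t)$ has no limit, and $\norm{w(t)-w_*}>\norm{w_*}>0$ for all $t\ge0$.

(III) Let $\eta_k>0$ be non-increasing, with $\sum\eta_k=\infty$ and $S=\sum\eta_k^2<\infty$. For every $\theta_0\in\mathcal U$, the conclusions of (II) hold for the iterates of Eq.~\eqref{eq:td} with probability at least $1-CS^{1/4}$.
\end{thm}

\begin{proof}
Repeat the construction of Theorem \ref{thm:cycle} with the roles of $\mu_2$ and $\mu_d$ exchanged. Lemma \ref{lem:two} is now used with anisotropy $(\mu_1-\mu_2)/(\lambda+\mu_2)$. Write $W_1=[W_\parallel,W_\perp]$, where $W_\parallel$ has two columns.
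\begin{itemize}
\item \textbf{Step 1: monotone quantities.} On the full parameter space, Eqs.~\eqref{eq:flow} and \eqref{eq:test} give
\[ \frac d{dt}\norm{W_\perp}_F^2=2w_\perp^\top g_\perp=-2w_\perp^\top A_\perp w_\perp\le0. \]
Let $(L_i)$ list the entries of $\pm(\Delta_j(\theta)-\Delta_j(\theta^0))$ and the function $\norm{W_\perp}_F^2-\sum_{j\ge3}\mu_j(\theta^0)$. All $L_i$ are smooth and non-increasing along the flow. The set $\mathcal Z=\{\max_iL_i\le0\}$ contains the periodic trajectory just constructed.

\item \textbf{Step 2: the structure of $\mathcal Z$.} Let $\theta\in\mathcal Z$. Intersect $\ker W_\parallel^\top$ with the span of the eigenvectors of $\Delta_1$ that have positive eigenvalues, and let $\Pi$ be the orthogonal projector onto the intersection. Its codimension in that span is at most two. By Ky Fan's minimum principle,
\[ \sum_{j\ge3}\mu_j\le\tr(\Pi\Delta_1)=\norm{\Pi W_\perp}_F^2-\norm{\Pi a}^2\le\norm{W_\perp}_F^2\le\sum_{j\ge3}\mu_j. \]
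Hence $\Pi a=0$ and $\Pi W_\perp=W_\perp$. The columns of $W_\perp$ are thus orthogonal to $a$ and to those of $W_\parallel$. In particular $w_\perp=0$.

The matrices $W_\parallel W_\parallel^\top-aa^\top$ and $W_\perp W_\perp^\top$ have orthogonal ranges, so they divide the nonzero eigenvalues of $\Delta_1$ between them. The first has at most two positive eigenvalues, and their sum is $\mu_1+\mu_2$. Thus $[a,W_\parallel]$ is a network with two inputs and invariants $\lambda,\mu_1,\mu_2$.

\item \textbf{Step 3: stability inside $\mathcal Z$.} Apply Eq.~\eqref{eq:normal} to this network, with Gram matrix $G_\parallel$. We get a map $\theta\mapsto(\pm f_0,\pm f_1)$ on $\mathcal Z$. It is continuous, because $f_0,f_1,f_2$ are eigenvectors of $G_\parallel J$ for the distinct eigenvalues $-\lambda,\mu_1,\mu_2$. It is proper, because the pair determines $\alpha$, which bounds $\theta$. Near the orbit of Lemma \ref{lem:two}, it carries Eq.~\eqref{eq:flow} to Eq.~\eqref{eq:two}, with a clock rate bounded above and away from zero. The preimage $\mathcal C$ of that orbit is therefore compact, invariant and asymptotically stable relative to $\mathcal Z$.

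\item \textbf{Step 4: stability in the full space.} On $\mathcal C$, $w$ runs through a fixed non-constant closed curve with some period $T_0$. Also $\norm{w}>2B\beta\ge2\norm{w_*}>0$ there. Lemma \ref{lem:persist}, with this $T_0$ and a small $\rho$, gives (I)--(III).\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The hypotheses can be met at every depth and for all widths with $d_1\ge2$, for instance by $\Delta_1=\diag(-1,1,0,\dots,0)$. Points of $\mathcal U$ need not satisfy Assumption \ref{ass}. So every initialization with a positive density fails with positive probability.
\end{remark}

\subsection{Some Illustrative Examples}
\paragraph{Example 1.}
A balanced network of any depth has $\delta=0$ and $w=\norm{x}^{N-1}x$. By Theorem \ref{thm:conv}, on every problem with $b\ne0$ it converges to $w_*$ unless $x(0)$ lies on the curve $\Gamma$. When $A=I$, this curve is the ray opposite to $b$. We recover the sign criterion of \cite{chen} for scalar outputs.

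\paragraph{Example 2.}
Take $N=2$, $d=2$ and one hidden neuron, so that $w=ax$. If $|a(0)|>\norm{x(0)}$, then $\delta=0$ and $w\to w_*$ on every problem. Now let $a(0)=0$, and let $x(0)$ be standard Gaussian. On the $2$-feature problem with $b_\parallel=\omega(\epsilon-i)$, Lemma \ref{lem:one} shows that $w$ oscillates forever with probability tending to one as $\epsilon\to0$. For one neuron, balanced initialization is thus exactly the boundary between guaranteed convergence and possible oscillation.

\paragraph{Example 3.}
Take the tabular problem with $N=2$, $\Delta_1=\diag(-1,1)$, $\epsilon=2\tan(\pi/n)$ and large $n$. Then $1-\gamma=\Theta(n^{-2})$, $\beta=\Theta(n^{-1})$ and $\norm{R}=n\omega\beta=\Theta(n^{-2})$. On the periodic trajectory,
\[ \norm{V_{\theta(t)}}=\Theta\Big(\frac{\norm{R}}{1-\gamma}\Big),\qquad \frac{\norm{V_{\theta(t)}-V^*}}{\norm{V^*}}=\Theta\Big(\frac1{\sqrt{1-\gamma}}\Big). \]
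So the bound $\liminf\norm{V_{\theta(t)}}\le\norm{R}/(1-\gamma)$ of \cite[Theorem 1]{bb} is attained up to a constant, although $V^*$ is representable and much smaller.

\section{Conclusion}\label{sec:con}
We have studied on-policy TD learning with linear networks on general Markov chains. It converges when the network is within relative distance $O(1/\kappa)$ of a single virtual neuron, and this order cannot be improved. In general it can oscillate from an open set of initializations, even with one-hot inputs.

Some questions remain. Our convergence theorem concerns the mean flow, and for $N\ge3$ it does not cover arbitrary upper layers. The threshold is a worst-case statement over problems and starting points with a given imbalance, so it does not show that the width in Corollary \ref{cor:wide} is necessary. Finally, our periodic trajectories use a discount close to one, and we do not know whether they exist for small discounts.

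\appendix
\section{Auxiliary Results}
\subsection{Previous Results}
\begin{lemma}[Theorem II.13 in \cite{ds}]\label{lem:gauss}
Let $X$ be a $k\times d$ standard Gaussian matrix with $k\ge d$, and let $u>0$. Its largest singular value exceeds $\sqrt k+\sqrt d+u$ with probability at most $e^{-u^2/2}$. Its $d$-th singular value is below $\sqrt k-\sqrt d-u$ with probability at most $e^{-u^2/2}$.
\end{lemma}

\subsection{An Auxiliary Lemma}
Let $(Y_k)$ be an irreducible finite Markov chain. Let $f(\theta,y)$ be smooth in $\theta$, let $\bar f(\theta)$ be its stationary mean, and let $\mathcal F_t$ be the flow of $\bar f$. We consider the iterates $\theta_{k+1}=\theta_k+\eta_kf(\theta_k,Y_k)$, with steps as in Theorem \ref{thm:open}, and place $\theta_k$ at time $t_k=\sum_{j<k}\eta_j$. Eq.~\eqref{eq:td} has this form with $Y_k=(s_k,s_{k+1})$.

Fix $\rho,T_0>0$. A path \emph{follows} an invariant set $\mathcal C$ if it stays within $2\rho$ of $\mathcal C$ forever, and there are arbitrarily late time intervals of length $T_0$ on each of which it is within $2\rho$ of a single trajectory in $\mathcal C$.

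\begin{lemma}\label{lem:persist}
Let $L_i$ be finitely many smooth functions with $\nabla L_i^\top\bar f\le0$, and put $\mathcal Z=\{\max_iL_i\le0\}$. Let $\mathcal C\subset\mathcal Z$ be compact, invariant and asymptotically stable relative to $\mathcal Z$. Then there are an open set $\mathcal U\supset\mathcal C$ and a constant $C$ such that, from any point of $\mathcal U$, the flow follows $\mathcal C$, and the iterates follow $\mathcal C$ with probability at least $1-CS^{1/4}$.
\end{lemma}

\begin{proof}
\textbf{The flow.} Choose $\rho'\in(0,\rho)$ so small that every solution starting within $\rho'$ of $\mathcal C$ stays within $\rho$ of one trajectory in $\mathcal C$ for time $T_0$. Put
\[ \mathcal B_\zeta=\{\theta:\dist(\theta,\mathcal C)\le\rho',\ \max\nolimits_iL_i(\theta)\le\zeta\}. \]
An asymptotically stable compact set attracts a small compact neighborhood uniformly. So, after decreasing $\rho'$, there is $T\ge T_0$ such that all $\theta\in\mathcal B_0$ satisfy
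\begin{equation}\label{eq:block}
\dist(\mathcal F_t\theta,\mathcal C)<\rho\ \text{ on }[0,T+1],\qquad \dist(\mathcal F_t\theta,\mathcal C)<\rho'/2\ \text{ on }[T,T+1].
\end{equation}
These conditions are open in $\theta$, and the compact sets $\mathcal B_\zeta$ decrease to $\mathcal B_0$. Hence they hold on $\mathcal B_\zeta$ for some $\zeta>0$. Since the $L_i$ do not increase, $\mathcal F_T$ maps $\mathcal B_\zeta$ into itself. This proves the claim for the flow, with $\mathcal U=\{\dist(\theta,\mathcal C)<\rho',\ \max_iL_i<\zeta/2\}$.

\textbf{The noise.} By enlarging $C$ we may assume that $S$ is small. Let $k_*\le\infty$ be the first index with $\dist(\theta_k,\mathcal C)>2\rho$. Let $h(\theta,y)$ be smooth in $\theta$ with stationary mean zero, and let $\mathcal P$ be the transition operator of $(Y_k)$. The Poisson equation $\hat h-\mathcal P\hat h=h$ has a solution that is linear in $h$, hence smooth in $\theta$. Write
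\[ h(\theta_k,Y_k)=\big[\hat h(\theta_k,Y_{k+1})-\mathcal P\hat h(\theta_k,Y_k)\big]+\big[\hat h(\theta_k,Y_k)-\hat h(\theta_k,Y_{k+1})\big]. \]
Before $k_*$, the first bracket is a bounded martingale difference. By summation by parts, the $\eta_k$-weighted partial sums of the second bracket are $O(\eta_0+S)$. Doob's inequality therefore gives
\[ \mathbb E\sup_{m\le k_*}\Big\|\sum_{k<m}\eta_kh(\theta_k,Y_k)\Big\|=O(\sqrt S). \]
Apply this to $h=f-\bar f$ and to each $h=\nabla L_i^\top(f-\bar f)$. With probability at least $1-CS^{1/4}$, all these suprema are at most $S^{1/4}$. We work on this event.

\textbf{The iterates.} Taylor's formula gives $L_i(\theta_m)\le L_i(\theta_0)+S^{1/4}+O(S)\le\zeta$ for $m\le k_*$. Suppose $k<k_*$ and $\theta_k\in\mathcal B_\zeta$. Gronwall's inequality gives
\[ \norm{\theta_m-\mathcal F_{t_m-t_k}\theta_k}=O(S^{1/4})<\rho'/2\qquad\text{for }k\le m\le k_*,\ t_m-t_k\le T+1. \]
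By Eq.~\eqref{eq:block}, $k_*$ does not occur in this range, and $\theta_m\in\mathcal B_\zeta$ at the first $m$ with $t_m-t_k\ge T$. By induction $k_*=\infty$, and the iterates follow $\mathcal C$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}
\subsection{Proof of Proposition \ref{prop:base}}
Eq.~\eqref{eq:flow} gives $\dot W_jW_j^\top=W_{j+1}^\top\dot W_{j+1}$. Adding the transpose shows $\dot\Delta_j=0$.

1) For $j\ge2$, the inequality $W_jW_j^\top\preceq W_{j+1}^\top W_{j+1}$ puts the column space of $W_j$ inside the row space of $W_{j+1}$. Start from the row vector $W_N$ and go down. At time zero we get $W_j=c_ju_ju_{j-1}^\top$ with $c_j\ge0$ for $j\ge3$, and $W_2=u_2a^\top$. For fixed $u_j$, the parameters of this form make up a linear subspace that is invariant under Eq.~\eqref{eq:flow}. Conservation gives $c_j^2=\alpha+\nu_j$. If $c_j=0$, then $a=0$ as well, and $\theta$ is an equilibrium. So $c_j$ never changes sign.

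2) On this subspace Eq.~\eqref{eq:flow} reads $\dot a=pW_1g$ and $\dot W_1=p\,ag^\top$, which is Eq.~\eqref{eq:row}. The matrix in that equation is symmetric and anticommutes with $J$, so $J$-inner products are preserved. Next, $\dot\alpha=2pz^\top g$ and $\dot z=p(\alpha I+M)g$. This gives Eq.~\eqref{eq:K}.

3) By Eq.~\eqref{eq:row}, it suffices to treat time zero. We have $QJQ^\top=\Delta_1$. Multiplying $Q$ on the left by an orthogonal matrix does not change $G$, so we may take $\Delta_1$ diagonal. The rows of $Q$ are then $J$-orthogonal. Those with nonzero $J$-square span a nondegenerate subspace. On its $J$-orthogonal complement, $J$ is positive definite if $\lambda>0$, and negative definite if $\mu_d>0$. The other rows lie in this complement and have $J$-square zero, so they vanish. Normalize the nonzero rows and complete them to a frame. Then $G=\lambda f_0f_0^\top+\sum_j\mu_jf_jf_j^\top$, and Eq.~\eqref{eq:complete} gives Eq.~\eqref{eq:normal}.

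If $\Delta_1=0$, then $W_1W_1^\top=aa^\top$, so $Q$ has rank at most one. Thus $G=qq^\top$, and $q^\top Jq=\tr\Delta_1=0$.\qed

\subsection{Proof of Lemma \ref{lem:virtual}}
Write $G=\mu_dJ+qq^\top+\tilde G$, and denote the blocks of $\tilde G$ by $\tilde\alpha,\tilde z,\tilde M$. By Eqs.~\eqref{eq:complete} and \eqref{eq:normal},
\[ 0\preceq\tilde G\preceq\delta\big((\lambda+\mu_d)J+qq^\top\big). \]
This also holds when $\Delta_1=0$, since then $\tilde G=0$. Therefore
\[ 0\le\tilde\alpha\le\delta\norm{x}^2,\qquad \|\tilde M\|\le\delta a_0^2,\qquad \norm{\tilde z}^2\le\tilde\alpha\|\tilde M\|\le\delta^2a_0^2\norm{x}^2. \]
Put $\alpha_0=\norm{x}^2+\lambda$ and $z_0=a_0x$. Since $\alpha=\alpha_0+\tilde\alpha$ and $z=z_0+\tilde z$, Eq.~\eqref{eq:close} follows.

Let $p_0=p(\alpha_0)$, so that $\Lambda(x)=p_0a_0$. Direct differentiation gives
\[ K_0=p_0(a_0^2I+xx^\top)+2p'(\alpha_0)z_0z_0^\top,\qquad K=p\,(a_0^2I+xx^\top+\tilde\alpha I+\tilde M)+2p'(\alpha)zz^\top. \]
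We have $2p'(\alpha)=p(\alpha)\sum_{j\ge3}(\alpha+\nu_j)^{-1}$. So the two terms of $K_0$ have norms at most $2p_0a_0^2$ and $(N-2)p_0a_0^2$. This is the first bound in Eq.~\eqref{eq:Kclose}.

Let $h=(N-2)/2$. Since $\alpha_0\le\alpha\le(1+\delta)\alpha_0$, we have $1\le p/p_0\le(1+\delta)^h$. Hence the first terms of $K$ and $K_0$ differ by at most $2p_0a_0^2((1+\delta)^{h+1}-1)$. For $N\ge3$ we also have $(1+\delta)^{-1}\le p'(\alpha)/p'(\alpha_0)\le(1+\delta)^h$. Together with $\norm{z-z_0}\le\delta\norm{z_0}$, this shows that the second terms differ by at most $(N-2)p_0a_0^2((1+\delta)^{h+3}-1)$. Finally, $h+3\le3N/2$ and $N\delta\le1/4$ give $(1+\delta)^{h+3}-1\le e^{3N\delta/2}-1\le2N\delta$. Adding the two differences proves the second bound.\qed

\subsection{A Divergence Formula}
Both remaining proofs use the following observation. In Eq.~\eqref{eq:two} or \eqref{eq:one}, let $X_\xi$ be the vector field obtained by replacing $g$ with a constant $\xi\in\CC$. It is real-linear in $\xi$. As in Eq.~\eqref{eq:K}, the derivative of $w$ along $X_\xi$ is $K\xi$, for a symmetric $2\times2$ matrix $K$. In the regions used below, $\tr K>0$. Suppose that all $X_\xi$ preserve a volume form. Multiplication by $i$ is antisymmetric, so for constants $\xi,\zeta\in\CC$ the field with $g=\xi+\zeta w$ has
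\begin{equation}\label{eq:div}
\operatorname{div}X_{\xi+\zeta w}=\re(\zeta)\tr K.
\end{equation}

\subsection{Proof of Lemma \ref{lem:two}}
We allow $\delta=0$ in Steps 1--4, so that the parameters $(\delta,t_3,\dots,t_N)$ range over a compact set.

\textbf{Step 1: coordinates.} On $\{x_0\ne0\}$ write
\[ a_0=\cosh r,\quad x_0=\sinh r\,e^{i\varphi},\quad a_1=\sinh r\cos\psi,\quad x_1=(\cosh r\cos\psi-i\sin\psi)e^{i\varphi}. \]
Here $r>0$ and $\varphi$ is taken modulo $2\pi$. The angle $\psi$ is taken modulo $\pi$, because $f_1$ is taken up to sign. With $g=(g_1+ig_2)e^{i\varphi}$, Eq.~\eqref{eq:two} becomes
\begin{equation}\label{eq:polar}
r'=g_1,\qquad \varphi'=g_2\coth r,\qquad \psi'=g_2/\sinh r,
\end{equation}
and
\begin{equation}\label{eq:alphaw}
\alpha=1+(1+\delta\cos^2\psi)\sinh^2r,\qquad \re(we^{-i\varphi})=\hat p(\alpha)(1+\delta\cos^2\psi)\sinh r\cosh r>0.
\end{equation}
For constant $g$ we have $\partial_\varphi g_2=-g_1$, so Eq.~\eqref{eq:polar} preserves $\sinh r\,dr\,d\varphi\,d\psi$. By Eq.~\eqref{eq:div}, the full system has divergence $-\epsilon\tr K$.

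\textbf{Step 2: the resonant level.} Let $\beta=\epsilon=0$, so that $g=iw$. Then $\hat p\,\alpha'=2w\cdot g=0$. Also $g_2=\re(we^{-i\varphi})>0$, so $\psi$ increases. While $\psi$ goes from $0$ to $\pi$, the angle $\varphi$ increases by
\[ T(\alpha)=\int_0^\pi\cosh r\,d\psi=\int_0^\pi\sqrt{1+\frac{\alpha-1}{1+\delta\cos^2\psi}}\,d\psi. \]
This function has positive derivative and maps $(1,\infty)$ onto $(\pi,\infty)$. So there is a unique $\alpha_*>1$ with $T(\alpha_*)=2\pi$, and it depends continuously on $\delta$. All orbits on this level are closed.

\textbf{Step 3: an almost conserved energy.} For general $\beta,\epsilon$ define
\[ H=\frac12\int_1^\alpha\hat p(u)\sqrt u\,du-\beta\im x_0. \]
Then $H'=\sqrt\alpha\,w\cdot g-\beta a_0\im g$. Substitute $w\cdot g=\beta\re w-\epsilon|w|^2$, $\im g=\re w-\epsilon\im w$ and $\alpha-a_0^2=\delta a_1^2$. This gives the exact identity
\begin{equation}\label{eq:H}
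H'=\beta\delta\,\frac{a_1^2\re w}{\sqrt\alpha+a_0}-\epsilon\big(\sqrt\alpha\,|w|^2-\beta a_0\im w\big).
\end{equation}
Consider the closed orbit of Step 2 that starts at $\varphi=\psi=0$. Over one period define
\[ m=\oint\frac{a_1^2\,w}{\sqrt\alpha+a_0}\,d\tau,\qquad \ell=\oint\sqrt\alpha\,|w|^2d\tau>0. \]
We claim that $m$ is real and positive. On this orbit $w=-ig$, so Eq.~\eqref{eq:polar} gives
\[ w\,d\tau=e^{i\varphi}(\tanh r\,d\varphi-i\,dr). \]
If $\delta=0$, then $\cosh r=\sqrt\alpha=2$ and $\varphi=2\psi$. Hence
\[ m=\frac{3\sqrt3}4\int_0^\pi\cos^2\psi\,e^{2i\psi}d\psi=\frac{3\sqrt3\,\pi}{16}. \]
If $\delta>0$, note that $\oint a_0w\,d\tau=-i\oint x_0'\,d\tau=0$. Integration by parts then gives
\[ \delta m=\oint(\sqrt{\alpha_*}-a_0)w\,d\tau=\sqrt{\alpha_*}\int_0^{2\pi}(\tanh r-r)e^{i\varphi}d\varphi. \]
By Eq.~\eqref{eq:alphaw} and $d\varphi=\cosh r\,d\psi$, the function $r(\varphi)$ is symmetric about $\pi$ and strictly increasing on $[0,\pi]$. The symmetry makes the sine integral vanish. The function $\tanh r-r$ is strictly decreasing on $[0,\pi]$, so the cosine integral is positive. This proves the claim. By compactness, $\chi=m/(2\ell)$ is bounded above and away from zero.

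\textbf{Step 4: a fixed point of the return map.} Put $\epsilon=\chi\beta\delta$. For small $\beta$, the pair $(H,\varphi)$ gives coordinates on the section $\psi=0$ near $\alpha=\alpha_*$. By Eq.~\eqref{eq:H}, the return map at $\psi=\pi$ has the form
\[ (H,\varphi)\mapsto\big(H+\beta\delta F(H,\varphi),\ \varphi+2\pi+\Omega(H,\varphi)\big), \]
where $F$ is the integral along the trajectory of
\[ \frac{a_1^2\re w}{\sqrt\alpha+a_0}-\chi\big(\sqrt\alpha\,|w|^2-\beta a_0\im w\big). \]
The functions $F,\Omega$ and their derivatives in $(H,\varphi)$ are jointly continuous in all variables and parameters, including at $\beta=0$ and $\delta=0$.

At $\beta=0$ the system is invariant under shifts of $\varphi$. Let $H_*$ correspond to $\alpha_*$. Then
\[ \Omega=T(\alpha)-2\pi,\qquad F(H_*,\varphi)=m\cos\varphi-\chi\ell=m(\cos\varphi-\tfrac12). \]
Both vanish at $(H_*,\pi/3)$. At that point $\Omega_\varphi=0$, $\Omega_H>0$ and $F_\varphi<0$, so
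\begin{equation}\label{eq:jac}
F_H\Omega_\varphi-F_\varphi\Omega_H>0.
\end{equation}
By the implicit function theorem and compactness, there is $\beta_0=\beta_0(N,\bar\delta)>0$ such that for $\beta\le\beta_0$ the pair $(F,\Omega)$ has a nearby zero at which Eq.~\eqref{eq:jac} holds. This zero gives a periodic orbit.

\textbf{Step 5: stability.} Let $\beta,\delta>0$. The derivative of the return map at the fixed point is
\[ \mathcal J=\begin{pmatrix}1+\beta\delta F_H&\beta\delta F_\varphi\\ \Omega_H&1+\Omega_\varphi\end{pmatrix}. \]
By Liouville's formula and Step 1, $\det\mathcal J=\exp(-\epsilon\oint\tr K\,d\tau)\in(0,1)$. By Eq.~\eqref{eq:jac}, $\det(I-\mathcal J)>0$. After decreasing $\beta_0$ we have $\tr\mathcal J>0$, so $\det(I+\mathcal J)>0$. For a real $2\times2$ matrix, these three conditions put both eigenvalues in the open unit disc. The orbit is therefore asymptotically stable.

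As $\beta\to0$, it approaches an orbit of Step 2, uniformly in the parameters. By Eq.~\eqref{eq:alphaw}, for small $\beta_0$ we have $\alpha>1$, $|w|=\Theta(1)$ and $|w|>2\beta$, and $w$ winds once around the origin per period. Finally, every $\epsilon\le\beta_0\delta\min\chi$ is obtained by taking $\beta=\epsilon/(\chi\delta)$.\qed

\subsection{Proof of Lemma \ref{lem:one}}
The quantity $\mu=|x|^2-a^2>0$ is conserved. Write $x=\sqrt{\mu+a^2}\,e^{i\varphi}$, so that the phase space is a cylinder with coordinates $(a,\varphi)$. Put
\[ U(a)=\int_0^ap(u^2)u^2du,\qquad H=U(a)-\re x. \]
Then $H'=a(w-1)\cdot g=-\epsilon a|w-1|^2$. For $\epsilon=0$ the system is Hamiltonian:
\[ a'=-\im x=-\partial_\varphi H,\qquad \varphi'=p(a^2)a^2-\frac{a\cos\varphi}{|x|}=\partial_aH. \]
For every $\epsilon$, the map $(a,x)\mapsto(-a,-x)$ preserves the flow and $w$, and changes the sign of $H$.

\textbf{Step 1: a band of closed orbits.} Critical points of $H$ have $\varphi\in\{0,\pi\}$. For $\varphi=0$ there are two. One is $a=0$, where $H=-\sqrt\mu$. The other is the unique $a>0$ with $p(a^2)a|x|=1$. Since $\partial_aH<0$ between them, the second has $H<-\sqrt\mu$. By symmetry, $H$ has no critical value in $(-\sqrt\mu,\sqrt\mu)$.

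The function $H$ is proper, since $|U(a)|\ge p(0)|a|^3/3$. So all its level sets in this interval are diffeomorphic to $\{H=0\}$. That set is given by $\cos\varphi=U(a)/\sqrt{\mu+a^2}$. The right side is an increasing bijection of $\R$, so the set is a single closed curve. Hence each level $h\in(-\sqrt\mu,\sqrt\mu)$ is one periodic orbit for $\epsilon=0$. It crosses the section $\{a=0,\ \im x>0\}$ once and transversally, and $h=-\re x$ is a coordinate on this section.

\textbf{Step 2: the return map.} The full field is the Hamiltonian field minus $\epsilon X_{w-1}$. So the return map is
\[ h\mapsto h-\epsilon m(h)+O(\epsilon^2),\qquad m(h)=\oint_{H=h}a|w-1|^2d\tau. \]
For any fixed $\varrho\in(0,1)$, the error is uniform in $C^1$ for $|h|\le\varrho\sqrt\mu$ and $\mu$ in a compact subset of $(0,\infty)$.

The integrand is the derivative of $H$ along $X_{w-1}$, and $d\tau$ is arc length divided by $\norm{\nabla H}$. Thus $m(h)$ is the flux of $X_{w-1}$ through $\{H=h\}$ in the direction of increasing $H$. For constant $\xi=(\xi_1+i\xi_2)e^{i\varphi}$, the field $X_\xi$ is $(a',\varphi')=(|x|\xi_1,\ a\xi_2/|x|)$, which preserves $da\,d\varphi$. By Eq.~\eqref{eq:div}, the divergence theorem and the coarea formula,
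\[ \frac{dm}{dh}=\oint_{H=h}\tr K\,d\tau>0. \]
The symmetry gives $m(0)=0$. So for small $\epsilon$, the return map is increasing, moves both endpoints of $[-\varrho\sqrt\mu,\varrho\sqrt\mu]$ inward, and is a contraction of this interval. Its fixed point gives a periodic orbit that attracts the whole interval. On this orbit $a$ vanishes at some times but not at all times, so $w$ is not constant.

Choose $\varrho$ and the range of $\mu$ to cover $\mathcal K$. This proves the claim for starting points with $\im x>0$. The symmetry gives it for $\im x<0$.\qed

\end{document}
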